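# A Short Analysis of Hard Negatives in Multimodal Contrastive Learning: Why the Linear Stage Decides

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent analysis of sigmoid contrastive learning asserts that neurons learn common features under random negatives, both common and rare features under a balanced share of hard negatives, and only rare features under an excessive share. Most of its proof concerns a nonlinear ReLU stage. In this work, we obtain the stated coefficient bounds, for every neuron, from two lemmas and two scalar recursions. The initial linear stage separates the features by an arbitrarily large power of the dimension. The ReLU stage can change each coefficient by only a fixed power, whatever the biases are. A third lemma gives neuron specialization. The original statements leave several training parameters unspecified, and our results hold for an explicit range of them. For thresholded selection, we need the balance hypothesis stated in the original appendix, and we show that it cannot be dropped.

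## 1 Introduction

A hard negative agrees with its anchor on common features and differs on rare ones, so it cancels part of the gradient that favors common features. Anonymous (2027), called [S] below, formalizes this effect in four parallel decompositions of the trained weights. We prefix its numbering with S and regard Theorems S.3.1–S.3.4 as its main theorem.

The proof in [S] divides neurons into lucky and ordinary ones, expands the gradient over activation events, and runs a joint induction on weights and biases. Its second stage alone occupies equations (S.177)–(S.284) and appeals to an argument of Allen-Zhu & Li (2022). In this work, we replace that stage by a Lipschitz estimate. Our **contributions** are as follows.

**First, we prove the four decompositions by one argument** (Theorem 3.1 and Corollary 3.2). It needs no classification of neurons, no tail estimates for activations, and no particular bias rule.

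**Second, we recover neuron specialization** (Theorem 3.3). When the learned features have nearly equal rates, suitable biases leave every neuron with $O(1)$ primary features. The main theorem does not depend on this step.

**Third, we make the scope of the claims precise.** The attention map and the sets $\mathcal N_k$ are never defined in [S], and several scales are left open. We fix them in Section 2 and Theorem 3.1. In particular, we use fixed, nearly uniform softmax attention and small output weights. We do not claim the result for every other choice. Nor do we prove that thresholding *creates* balance, which [S] assumes in (S.97).

### 1.1 Related Work

**Feature Learning Paradigm:** The two-stage schedule, the bias rule (5) and the use of lucky neurons appear in Wen & Li (2021), building on Allen-Zhu & Li (2022). Liao et al. (2026) treat unequal feature frequencies by the same method. We take the effective rate $(1-\rho)\epsilon_1$ and the Stage 1 recursion from [S]. We know of no other proof of its main theorem.

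**Early Dynamics of Contrastive Learning:** Exponential growth of modes from small initialization is well known (Saxe et al., 2014; Simon et al., 2023). Ren & Li (2023) linearize a multimodal loss by shrinking the logits and enlarging the step. They show that this phase aligns linear encoders while spreading feature magnitudes polynomially. We use the same device. Robinson et al. (2021) observed that hard negatives trade some features for others.

**Symmetry in Training:** A reflection symmetry forces the normal component of the gradient to vanish on the mirror; see Ziyin (2024). Our new ingredient, Lemma B.2, makes this fact quantitative in the present model, uniformly in the bias.

## 2 Problem Formulation and Algorithm

**Model Architecture.** Let $\psi_b(s)=\mathrm{ReLU}(s-b)-\mathrm{ReLU}(-s-b)$, with $\psi_b'(s)=\mathbf 1\{|s|\ge b\}$. For $X,Y\in\mathbb R^{d_1\times L}$ and $k\in[m]$, set

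$$f_k(X)=u\sum_{r=1}^L\psi_{b_k}(\langle w_k,\mathrm{Attn}_r(X)\rangle),\qquad g_k(Y)=u\sum_{r=1}^L\psi_{b_k}(\langle v_k,\mathrm{Attn}_r(Y)\rangle).$$

The two encoders share the bias, as in (S.240). We take $\mathrm{Attn}_r(X)=X\,\mathrm{softmax}(X^\top Qx^{(r)})$, where $Q$ is fixed and small. This is consistent with Definition S.F.1, which treats attention as an average of tokens.

**Contrastive Learning Framework.** Write $\mathrm{sim}(X,Y)=\sum_kf_k(X)g_k(Y)$. A pair has loss $\log(1+e^{-a\,\mathrm{sim}})$, with $a=1$ for positives and $a=-1$ for negatives. Pairs are drawn independently. They are positive, hard negative or random negative with probabilities $1/2$, $\rho/2$ and $(1-\rho)/2$, which is the weighting in (S.64). A hard negative $(X,Y)$ with positive partner $Y^+$ contributes only if

$$|\mathrm{sim}(X,Y^+)-\mathrm{sim}(X,Y)|\le Th.\tag{1}$$

Taking $Th=\infty$ turns selection off.

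**Algorithm.** Draw all $w_k,v_k$ independently from $\mathcal N(0,\sigma_0^2I)$. Train them by SGD on fresh batches $\mathcal B$, with step size $4\eta/(Lu)^2$ and ridge coefficient $\lambda(Lu)^2/4$. The schedule follows the appendix of [S].

- In Stage 1, $t<T_1$, all biases are zero.
- In Stage 2, $T_1\le t<T_2$, each $b_k\ge0$ may be any function of the past. This includes rule (S.259).
- From $T_2$ on, only the output weights are trained, as in (S.291)–(S.294).

Replacing $(w,v,b,u)$ by $(w/\omega,v/\omega,b/\omega,u\omega)$ maps training runs to training runs. Thus $u$ only sets a common unit for the weights. Some unit is necessary, because [S] computes with $u=1$ and then finds in (S.258) that all weights are $1/\mathrm{poly}(d)$ at time $T_2$.

## 3 Main Theoretical Results

### 3.1 Key Insights of the Findings

**(K1) Stage 1 creates the gap.** Each coordinate grows exponentially at its own rate. A stage whose length is proportional to $A\log d$ separates fast from slow coordinates by $d^{\Omega(A)}$. It also makes the two encoders agree.

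**(K2) Stage 2 cannot close the gap.** When the encoders agree, the drift of a coordinate is odd in that coordinate and Lipschitz. Stage 2 therefore multiplies it by a factor between $d^{-C}$ and $d^{C}$, where $C$ does not depend on $A$.

### 3.2 Assumptions

Complete each dictionary of [S] to an orthonormal basis, and use these bases as coordinates. The noise and the initialization are isotropic, so their laws do not change. The coefficients $\alpha,\alpha',\beta$ of [S] are then the coordinates $w_{k,p}$. Put $\tau=(\log\log d)/d$. All asymptotics are as $d\to\infty$, with $L$ fixed.

**Assumption 3.1 (Sparse Coding Model).** Each token is $z^{(\ell)}+\xi^{(\ell)}$, where $z^{(\ell)}_p=0$ for $p>d$. The noise vectors are independent $\mathcal N(0,\sigma_\xi^2I)$, with $\sigma_\xi^2=\Theta(\sqrt{\log d}/d)$.

**Assumption 3.2 (Latent Signal).** The rows $(z_p^{(\ell)})_{\ell\le L}$ are independent over $p$ and symmetric, and each has a single sign. Nonzero entries have modulus between a positive constant and 1. The set $[d]$ splits into nonempty sets $\mathcal S_1$ (common) and $\mathcal S_2$ (rare). For $p\in\mathcal S_i$, $\Pr(z_p^{(\ell)}\ne0)=\Theta(\epsilon_i\tau)$, where $0<\epsilon_2<\epsilon_1\le1$.

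**Assumption 3.3 (Pairs).** A positive pair shares all rows. A hard negative shares the rows in $\mathcal S_1$ and redraws the others. A random negative redraws all rows.

These are the assumptions of [S]. Independence of the rows and the constant size of nonzero entries are used there in (S.139) and (S.148).

Let $\zeta=L^{-1}\sum_\ell z^{(\ell)}$. Its nonzero coordinates have modulus in $[c_0,1]$ for a constant $c_0>0$. Define the **rates**

$$\kappa_p=\begin{cases}(1-\rho)\,\mathbb E\zeta_p^2=\Theta((1-\rho)\epsilon_1\tau),&p\in\mathcal S_1,\\ \mathbb E\zeta_p^2=\Theta(\epsilon_2\tau),&p\in\mathcal S_2,\\ 0,&p>d.\end{cases}$$

### 3.3 Formal Theoretical Results

#### 3.3.1 Feature Decomposition

Theorem 3.1 says that a gap between the rates becomes a gap between the coefficients.

**Theorem 3.1 (Feature Decomposition).** *Fix a constant $K$, and let $m,d_1\le d^K$. Suppose that a nonempty set $\mathcal F\subseteq[d]$ and a number $\mu>0$ satisfy*

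$$3\mu\le\kappa_p\le K\mu\quad(p\in\mathcal F),\qquad \kappa_p\le\mu\quad(p\notin\mathcal F).\tag{2}$$

*Let $A$, and then $A'$, be sufficiently large constants. Take any $\eta\in(0,1]$, $\lambda\in[0,\mu]$ and $Th\in(0,\infty]$, and let*

$$T_1=\Big\lceil\frac{A\log d}{\eta\mu}\Big\rceil,\qquad 0\le T_2-T_1\le\frac{K\log d}{\eta\tau},\qquad \sigma_0=\sqrt2\,d^{-A(2-\lambda/\mu)},$$

$$\max\{u,\ \|Q\|,\ 1/|\mathcal B|\}\le(dT_2+1/Th)^{-A'}.$$

*For every Stage 2 bias rule, with probability $1-o(1)$, all $k\in[m]$ and $t\ge T_2$ satisfy*

$$|w^{(t)}_{k,p}|\ge1\quad(p\in\mathcal F),\qquad |w^{(t)}_{k,p}|\le1/d_1\quad(p\in[d_1]\setminus\mathcal F).\tag{3}$$

*More precisely, with $\gamma_p=d^{A(\kappa_p/\mu-2)}$ and a constant $C$ independent of $A$,*

$$d^{-C}\gamma_p\le|w^{(t)}_{k,p}|\le d^C\gamma_p\qquad(p\in\mathcal F).\tag{4}$$

*The same bounds hold for $v_k$.*

The stage lengths have the orders used in (S.68), (S.82) and (S.177).

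#### 3.3.2 Random, Hard, Excessive and Thresholded Negatives

The four results of [S] differ only in which rates are fast.

**Corollary 3.2 (Main Theorem of [S]).** *With the parameters of Theorem 3.1 and $\mu=\frac13\min_{p\in\mathcal F}\kappa_p$, each decomposition below holds for every neuron and every $t\ge T_2$, with $\mathcal N_k=\mathcal F$.*

| Result | Hypothesis | $\mathcal F$ |
|---|---|---|
| Theorem S.3.1 | $\rho=0$, $\epsilon_2\ll\epsilon_1$ | $\mathcal S_1$ |
| Theorem S.3.2 | $\rho=1-\Theta(\epsilon_2/\epsilon_1)$ | $\mathcal S_1\cup\mathcal S_2$ |
| Theorem S.3.3 | $(1-\rho)\epsilon_1\ll\epsilon_2$ | $\mathcal S_2$ |
| Theorem S.3.4, in its form S.E.2 | rule (1), $\rho=1-\Theta(\epsilon_2/\epsilon_1)$ | $\mathcal S_1\cup\mathcal S_2$ |

*That is, the coefficients on $\mathcal N_k$ are $\Omega(1)$, and all other feature and noise coefficients are $o(1/\sqrt{d_1})$.*

**Remark 1.** We read the bounds in absolute value, as Theorem S.F.2 does. To read them with signs, keep only the positive coefficients in $\mathcal N_k$. Since $\|w_k\|\ge1$, the upper bounds also hold relative to $\|w_k\|$, which is the form used by Wen & Li (2021).

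**Remark 2 (Thresholding).** The similarities here are small, as they are under (S.258). Rule (1) therefore rejects a negligible fraction of pairs, and $\rho$ is essentially the same before and after selection. In particular, the third row of the table holds with selection switched on, and no common feature is learned in that case. So the balance hypothesis of Theorem S.E.2 cannot be omitted if both kinds of feature are to be learned.

#### 3.3.3 Neuron Specialization

The main theorem of [S] does not bound $|\mathcal N_k|$, but its appendix also claims that neurons specialize. Theorem 3.3 obtains this under its bias rule,

$$b_k^{(t+1)}=b_k^{(t)}\max\big\{1+\eta/d,\ \|w_k^{(t+1)}\|/\|w_k^{(t)}\|\big\}.\tag{5}$$

**Theorem 3.3 (Specialization).** *Put $D=20/c_0$. In Theorem 3.1, with $K$ large enough, suppose also that:*

- *$n:=|\mathcal F|=\Theta(d)$, and $\kappa_p=(1+o(1/\log d))\kappa$ uniformly on $\mathcal F$, where $\kappa=\Theta(\tau)$;*
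- *$\lambda=o(1/d)$, $m\ge d^{19D^2}$ and $T_2-T_1=\lceil\log d/(\eta\kappa)\rceil$.*

*Start rule (5) from $b_k=5(2D)^{j_k}\sqrt{(\log d)/n}\,\|w_k^{(T_1)}\|$. Here $j_k\ge0$ is the least integer for which no $|w_{k,p}^{(T_1)}|$ lies in $(b_k/2,Db_k)$.*

*There is a deterministic unit $\omega\ge1$ such that, with probability $1-o(1)$, every neuron has a set $\mathcal N_k\subseteq\mathcal F$ of size $O(1)$ satisfying, for all $t\ge T_2$,*

$$|w_{k,p}^{(t)}|\ge\omega\ \text{ on }\mathcal N_k,\qquad |w_{k,p}^{(t)}|\le\omega d^{-2/3}\ \text{ on }\mathcal F\setminus\mathcal N_k,\qquad |w_{k,p}^{(t)}|\le\omega/d_1\ \text{ off }\mathcal F.$$

*Moreover, each $p\in\mathcal F$ has a neuron with $j_k=0$, $\mathcal N_k=\{p\}$ and $|w_{k,p}^{(t)}|=(1-o(1))\|w_k^{(t)}\|$.*

**Remark 3.** The rescaling in Section 2 turns $\omega$ into 1. The choice of $j_k$ uses the dictionary, so it establishes the existence of suitable biases. If the factor $(2D)^{j_k}$ is omitted, the proof still applies to all neurons with $j_k=0$. These form a $1-o(1)$ fraction and include the singletons above.

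**Remark 4 (Two stronger readings fail).** First, balance up to a constant does not give *comparable* coefficients. If $p,q\in\mathcal F$ and $\kappa_p\ge2\kappa_q$, then (4) gives $|w_{k,q}|\le d^{2C-3A}|w_{k,p}|$ for every $k$.

Second, one cannot in general measure every neuron in units of its own norm. Appendix D shows that, in Theorem 3.3, most neurons have all coordinates at most $d^{-1/2+o(1)}\|w_k\|$. Such a neuron has no primary feature in those units. The remaining bounds would then give $\|w_k\|^2=o(\|w_k\|^2)$.

## 4 Conclusion

In this model, the linear stage determines which groups of features are learned. Symmetry and Gaussian smoothing carry that outcome through the ReLU stage. We have not treated trained attention, a threshold that rejects a substantial share of pairs, or the separate loss bound (S.49).

## A Overview of the Appendix and Proof Sketch

Appendix B reduces SGD to a drift $\Phi$ that acts on each neuron separately, and proves that $\Phi$ is $O(\tau)$-Lipschitz near $w=v$. Appendix C solves Stage 1 and bounds Stage 2, which completes the main theorem. Appendix D is needed only for specialization.

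## B Notations and Lemmas

**Notations.** The constant $C$ may change from line to line. It depends on $K$ and on the constants in the assumptions, but never on $A$. We often omit $k$, and write $w^+$ for the next iterate.

The average token is $\zeta+\xi$, where $\xi\sim\mathcal N(0,\sigma^2I)$ and $\sigma^2=\sigma_\xi^2/L$. For large $d$ we have $1/d\le\tau\le\sigma^2$. The coordinates of $\zeta$ are independent and centered, so

$$\mathbb E\langle e,\zeta\rangle^2\le C\tau\|e\|^2\quad\text{for all }e.\tag{6}$$

Let $\tilde\zeta$ be $\zeta$ with its rare coordinates redrawn. For a function $q$, write $\mathcal E[q(\zeta,\zeta')]=\mathbb Eq(\zeta,\zeta)-\rho\,\mathbb Eq(\zeta,\tilde\zeta)$. Define

$$H_w(\zeta)=\mathbb E_\xi\psi_b(\langle w,\zeta+\xi\rangle),\qquad \Phi(w,v)=\mathcal E[\nabla_wH_w(\zeta)\,H_v(\zeta')].$$

The first lemma handles the sigmoid, the attention, the selection rule and the sampling error together.

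**Lemma B.1 (One Step of SGD).** *There is a constant $C_0$ with the following property. Let $P\ge d+1/Th$, let all current weight norms be at most $P$, and let $u,\|Q\|,1/|\mathcal B|\le P^{-C_0}$. With conditional probability at least $1-1/P$, every neuron satisfies*

$$\begin{aligned}w^+&=(1-\eta\lambda)w+\eta\Phi(w,v)+O(\eta/P),\\ v^+&=(1-\eta\lambda)v+\eta\Phi(v,w)+O(\eta/P),\end{aligned}\tag{7}$$

*where the errors are in Euclidean norm.*

*Proof.* Put $\delta=P^{-C_0}$. Let $h_r,h'_s$ be the attention outputs of a pair, $h,h'$ its average tokens, and $\chi$ the indicator that it is kept. The vector $(w^+-(1-\eta\lambda)w)/\eta$ is the batch mean of

$$G=\frac{4a\chi}{1+e^{a\,\mathrm{sim}}}\cdot\frac1{L^2}\sum_{r,s}\psi_b'(\langle w,h_r\rangle)\,\psi_b(\langle v,h'_s\rangle)\,h_r.$$

Compare it with $G_0=2a\,\psi_b'(\langle w,h\rangle)\psi_b(\langle v,h'\rangle)h$. Random negatives contribute zero to $\mathbb EG_0$, because $\psi_b$ is odd and $h'$ is symmetric and independent of $h$. Hence $\mathbb EG_0=\Phi(w,v)$.

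Let $R$ be one plus the largest token norm in $X,Y,Y^+$. Then $\mathbb ER^4\le P^C$ and $\|G\|,\|G_0\|\le4PR^2$. By Markov's inequality, $R\le\delta^{-1/8}$ except with probability $P^C\delta^{1/2}$.

On this event, $|\mathrm{sim}|\le m(LuPR)^2\le P^C\delta$, so $\chi=1$ if $C_0$ is large. The attention logits are at most $\delta R^2$ in modulus, so $\|h_r-h\|,\|h'_s-h'\|\le C\delta^{5/8}$.

The values of $\psi_b'$ in $G$ and $G_0$ then agree, unless $w\neq0$ and $\langle w,h\rangle/\|w\|$ is within $C\delta^{5/8}$ of $\pm b/\|w\|$. That variable has density at most $1/\sigma$. Therefore $\|G-G_0\|\le P^C\delta^{1/2}$ outside an event of probability $P^C\delta^{1/2}$. Cauchy–Schwarz gives $\|\mathbb EG-\Phi(w,v)\|\le P^C\delta^{1/4}$.

The same argument applies to $v$. By Chebyshev's inequality, all $2m$ batch means are within $1/P$ of their expectations, except with probability $P^C\delta$. Take $C_0$ large. ∎

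**Gaussian Smoothing.** Scaling $(w,v,b)$ by a positive factor scales $\Phi$ by that factor, so we may normalize $\|w\|=1$. Let $\varphi$ be the $\mathcal N(0,\sigma^2)$ density. Put $F=\psi_b*\varphi$, $S=\langle w,\zeta\rangle$ and $S'=\langle w,\zeta'\rangle$, so that $H_w(\zeta)=F(S)$.

The function $F$ is odd, $0\le F'\le1$, and $F''(s)=\varphi(s-b)-\varphi(s+b)$. Since $F^{(j)}=\psi_b'*\varphi^{(j-1)}$ and even derivatives vanish at zero,

$$\|F^{(j)}\|_\infty\le C\sigma^{1-j}\ \ (1\le j\le5),\qquad |F(s)|+\sigma^2|F''(s)|+\sigma^4|F^{(4)}(s)|\le C|s|.\tag{8}$$

The noise in $H_w$ has variance $\sigma^2\|w\|^2$, and differentiating a Gaussian convolution in its variance applies $\frac12\partial_s^2$. For a unit vector $e$ and $U=\langle e,\zeta\rangle$, the derivatives in $w$ along $e$ are therefore

$$\partial_eH_w=F'(S)U+\sigma^2F''(S)\langle e,w\rangle,\tag{9}$$

$$\begin{aligned}\partial_e^2H_w&=F''(S)(U^2+\sigma^2)+2\sigma^2F'''(S)U\langle e,w\rangle+\sigma^4F^{(4)}(S)\langle e,w\rangle^2\\&=F''(S)U^2+O(|S|+|U|).\end{aligned}\tag{10}$$

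The next lemma is all that the main theorem needs to know about Stage 2.

**Lemma B.2 (Lipschitz Drift).** *For every $b\ge0$, $w\ne0$ and $\|v-w\|\le\|w\|/d$,*

$$\|\Phi(w,v)-\Phi(w,w)\|+\|\Phi(v,w)-\Phi(w,w)\|\le C\tau\|v-w\|,\tag{11}$$

$$|\Phi_p(w,w)|\le C\tau|w_p|\qquad(p\in[d_1]).\tag{12}$$

*Proof.* We show that both partial Jacobians of $\Phi$ have norm $O(\tau)$ whenever $\|v-w\|\le2\|w\|/d$. Normalize $\|w\|=1$.

By (6), (8) and (9), $\mathbb E(\partial_eH_w)^2\le C\tau$. By scaling, the same bound holds at $v$. Cauchy–Schwarz gives $\|\partial_v\Phi\|\le C\tau$.

The matrix $\partial_w\Phi$ is symmetric, with quadratic form $\mathcal E[\partial_e^2H_w(\zeta)H_v(\zeta')]$. Since $|H_v(\zeta')|\le|\langle v,\zeta'\rangle|$, the remainder in (10) contributes $O(\tau)$. Also,

$$|H_v(\zeta')-F(S')|\le\|v-w\|(\sqrt d+\sigma)\le C\sigma.$$

As $|F''|\le C/\sigma$, replacing $H_v(\zeta')$ by $F(S')$ in the main term costs $O(\tau)$. It remains to bound $\mathbb E[|F''(S)F(S')|U^2]$ for both types of pair.

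The function $\psi_b$ is 1-Lipschitz and vanishes at $\pm b$, so $|F(S')|\le|S\mp b|+|S-S'|+\sigma$ for either sign. Multiply by $\varphi(S\mp b)$ and sum over the signs. Together with (8), this gives

$$|F''(S)F(S')|\le C\min\{1+|S-S'|/\sigma,\ |S'|/\sigma\}.\tag{13}$$

For positive pairs $S=S'$, so the expectation is $O(\tau)$. For hard negatives, split $U=U_1+U_2$ into its common and rare parts. Then $U_1$ is independent of $S-S'$, and $U_2$ is independent of $S'$. Use the first bound in (13) with $U_1^2$ and the second with $U_2^2$. By (6), the expectation is at most $C\tau(1+\sqrt\tau/\sigma)=O(\tau)$.

Integrating the Jacobian bounds along the segment from $w$ to $v$ proves (11). They also show that $w\mapsto\Phi(w,w)$, which is continuous at zero, is $C\tau$-Lipschitz. Flipping coordinate $p$ preserves the laws of $(\zeta,\tilde\zeta)$ and $\xi$. Hence $\Phi_p(w,w)$ is odd in $w_p$, and (12) follows. ∎

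## C Training Dynamics: Proof of Theorem 3.1 and Corollary 3.2

Set $P=T_2d^{(K+3)A}+1/Th$ and $A'\ge C_0(K+3)A$. By Lemma B.1, except with probability $T_2/P=o(1)$, recursion (7) holds for as long as the norms are at most $P$. The estimates below keep them at most $d^{KA+C}\le P$. By induction, (7) thus holds up to $T_2$.

The variables $g_{k,p}=(w^{(0)}_{k,p}+v^{(0)}_{k,p})/(\sqrt2\sigma_0)$ are independent standard Gaussians. There are at most $d^{2K}$ of them. With probability $1-o(1)$, all satisfy $|g_{k,p}|\ge d^{-2K-1}$, and all initial weight entries have modulus at most $d\sigma_0$. We work on these events.

### C.1 Stage 1

When $b=0$, the function $\psi_b$ is the identity, so $\Phi_p(w,v)=\kappa_pv_p$. Up to the error in (7), each step multiplies $w_p\pm v_p$ by $1-\eta\lambda\pm\eta\kappa_p$. The accumulated error is at most $CT_1(1+\eta K\mu)^{T_1}/P=O(d^{-3A})$.

Since $\mu=O(\tau)$, we have $T_1(\eta\mu)^2=o(1)$, and hence

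$$(1-\eta\lambda\pm\eta\kappa_p)^{T_1}=(1+o(1))\,d^{A(\pm\kappa_p-\lambda)/\mu}.$$

By the choice of $\sigma_0$,

$$\|w^{(T_1)}-v^{(T_1)}\|\le d^{C-2A},\qquad w_p^{(T_1)}=(1+o(1))\gamma_pg_p+O(d^{C-2A}).\tag{14}$$

### C.2 Stage 2

While $\|w\|\ge1$ and $\|w-v\|\le1/d$, recursion (7) and Lemma B.2 give

$$\begin{aligned}\|w^+-v^+\|&\le(1+C\eta\tau)\|w-v\|+C\eta/P,\\ w_p^+&=(1+O(\eta\tau))\,w_p+O(\eta\|w-v\|+\eta/P).\end{aligned}\tag{15}$$

Because $\eta\tau(T_2-T_1)\le K\log d$, every product of the factors $1+O(\eta\tau)$ lies in $[d^{-C},d^C]$. Also $\eta(T_2-T_1)\le d^2$. Iterating (15) from (14) yields

$$\|w^{(t)}-v^{(t)}\|\le d^{C-2A},\qquad w_p^{(t)}=\theta_p^{(t)}\gamma_pg_p+O(d^{C-2A}),\qquad \theta_p^{(t)}\in[d^{-C},d^C].\tag{16}$$

By (2), $\gamma_p\ge d^A$ on $\mathcal F$ and $\gamma_p\le d^{-A}$ elsewhere. So (4) holds, with $|w_p^{(t)}|\ge d^{A-C}$ on $\mathcal F$ and $|w_p^{(t)}|\le d^{C-A}$ elsewhere. The same is true of $v$.

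Take $A\ge C+K+3$. These bounds then maintain $\|w\|\ge1$ and $\|w-v\|\le1/d$, which closes the induction, and they give (3) at $T_2$. The hidden weights do not change afterwards. This proves Theorem 3.1. ∎

### C.3 The Four Regimes

In each row of Corollary 3.2, the rates in $\mathcal F$ are within a constant factor of one another. All other rates are $o(\min_{p\in\mathcal F}\kappa_p)$. Thus (2) holds for a large constant $K$, and (3) is the claimed decomposition. ∎

## D Neuron Specialization: Proof of Theorem 3.3

### D.1 A Useful Lemma

Once the bias exceeds the noise level, each coordinate evolves almost independently of the others.

**Lemma D.1 (Drift of One Coordinate).** *If $b\ge\sqrt{(\log d)/d}\,\|w\|>0$, then, uniformly in $w$, $b$ and $p\in\mathcal F$,*

$$\Phi_p(w,w)=(\kappa_p\vartheta_p+o(1/d))\,w_p,\qquad\vartheta_p\in[0,1].$$

*If $|w_p|\le b/2$, then $\kappa_p\vartheta_p=o(1/d)$. If $|w_p|\ge Db$, then $\vartheta_p\ge0.9$.*

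*Proof.* Normalize $\|w\|=1$. Both $\tau\sigma/b$ and $\tau^{3/2}/\sigma$ are $o(1/d)$. By (9),

$$\Phi_p(w,w)=\mathcal E[\zeta_pF'(S)F(S')]+\sigma^2w_p\,\mathcal E[F''(S)F(S')].$$

We have $|F''(s)|\le C|s|/(\sigma b)$. For $|s|\ge b/2$ this follows from (8). For $|s|<b/2$ it follows from $F''(0)=0$ and $|\varphi'(x)|\le C/(\sigma|x|)$. The second term is therefore $O(\tau\sigma/b)|w_p|$.

For the first term, condition on $(\zeta_p,\zeta_p')$. Write $S=s+R$ and $S'=s'+R'$, where $s=w_p\zeta_p$ and $s'=w_p\zeta'_p$. The pair $(R,R')$ is symmetric, so $\mathbb E[F'(R)F(R')]=0$. Hence

$$\begin{aligned}\mathbb E[F'(s+R)F(s'+R')]={}&\mathbb E\Big[F'(s+R)\int_0^{s'}F'(x+R')\,dx\Big]\\&+\mathbb E\big[(F'(s+R)-F'(R))F(R')\big].\end{aligned}$$

The function $F'$ is $C/\sigma$-Lipschitz, and $\mathbb E|R|+\mathbb E|R'|\le C\sqrt\tau$. So the right side equals $F'(s)F(s')+O((|s|+|s'|)\sqrt\tau/\sigma)$.

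Multiply by $\zeta_p$ and average. The error is $O(\tau^{3/2}/\sigma)|w_p|$. For common $p$, the hard-negative main term equals the positive one. For rare $p$, it vanishes by independence and oddness. This gives the formula, with

$$\vartheta_p=\mathbb E\big[\zeta_p^2F'(s)F(s)/s\big]\big/\mathbb E\zeta_p^2,$$

where $F(s)/s$ means $F'(0)$ at $s=0$.

Finally, $F'(s)=\Pr(|s+\sigma Z|\ge b)$ for a standard Gaussian $Z$. If $|w_p|\le b/2$, Chebyshev's inequality gives $\vartheta_p\le4\sigma^2/b^2$. If $|w_p|\ge Db$, every nonzero $s$ has $|s|\ge20b$. Then $F'(s)=1-o(1)$ and $|F(s)|\ge|s|-b\ge0.95|s|$. ∎

### D.2 The Weights at Time $T_1$

Put $\gamma=d^{A(\kappa/\mu-2)}$, so that $\gamma_p=(1+o(1))\gamma$ on $\mathcal F$. With probability $1-o(1)$, the following hold.

1. For all $k$, $\max_p|g_{k,p}|=O(\sqrt{\log d})$ and $\sum_{p\in\mathcal F}g_{k,p}^2=(1+o(1))n$. These are the usual Gaussian and chi-square tail bounds.
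2. Every $k$ has $O(1)$ indices $p\in\mathcal F$ with $|g_{k,p}|>2\sqrt{\log d}$, and a $1-o(1)$ fraction of neurons have none. Indeed, each index has probability at most $d^{-2}$, so $j$ such indices occur with probability at most $d^{-j}$.
3. Every $p\in\mathcal F$ has a neuron for which $p$ is the only such index and $|g_{k,p}|\ge6D\sqrt{\log d}$. Indeed, the $m\ge d^{19D^2}$ neurons qualify independently, each with probability $d^{-18D^2-o(1)}$.

By (14) and item 1, $b_k=(5+o(1))(2D)^{j_k}\gamma\sqrt{\log d}$. Define $\mathcal N_k=\{p:|w_{k,p}^{(T_1)}|\ge Db_k\}$. Item 2 gives $|\mathcal N_k|=O(1)$, and shows that most neurons have $j_k=0$ and $\mathcal N_k=\emptyset$. Item 3 supplies the singletons. By the choice of $j_k$, all coordinates outside $\mathcal N_k$ have modulus at most $b_k/2$.

### D.3 Stage 2

Rule (5) never decreases $b/\|w\|$, so Lemma D.1 applies throughout. By (7), (11) and (16), the additive error per step is $O(\eta d^{C-2A})$. Since $|w_p|\ge1$ on $\mathcal F$,

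$$w_p^+=(1+\eta\kappa_p\vartheta_p+o(\eta/d))\,w_p\qquad(p\in\mathcal F).$$

The part of $w$ outside $\mathcal F$ has norm at most $d^{C-A}$ and moves by $O(\eta d^{C-A})$ per step. It affects the growth factor of $\|w\|$ by only $o(\eta/d)$. Measure time by $x=\eta\kappa(t-T_1)/\log d\in[0,1+o(1)]$, and note that $(1+\eta/d)^{T_2-T_1}=d^{o(1)}$.

**Non-primary features.** A coordinate of $\mathcal F$ below $b/2$ changes by a factor $1+o(\eta/d)$ per step, while $b$ grows by at least $1+\eta/d$. It therefore stays below $b/2$ and changes by $d^{o(1)}$ in total. Each such coordinate is at most $d^{o(1)}\gamma$, and together they have norm $d^{1/2+o(1)}\gamma$.

**Primary features.** We show by induction that these stay above $Db$. While they do, each grows by at least $1+(0.9-o(1))\eta\kappa$ per step.

For $x\le0.4$, they are at most $d^{0.4+o(1)}\gamma$, so they carry at most a $d^{-0.2+o(1)}$ fraction of $\|w\|^2$. The norm then grows by $1+o(\eta/d)$ per step, and $b$ grows by exactly $1+\eta/d$. Since $\kappa\gg1/d$, each ratio $|w_p|/b$ increases, and it reaches at least $Dd^{0.36-o(1)}$.

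For $x\ge0.4$, the bias grows by at most $1+(1+o(1))\eta\kappa$ per step. The ratio loses at most a factor $d^{0.06+o(1)}$, so it stays above $D$.

At $T_2$, every primary coordinate is thus at least $d^{0.9-o(1)}\gamma$. Taking $\omega=d^{3/4}\gamma$ gives the bounds on $\mathcal F$, and (3) gives the bound elsewhere. For a singleton, the remaining coordinates have norm $d^{1/2+o(1)}\gamma=o(|w_p|)$. This proves Theorem 3.3. ∎
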